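# The Effective Horizon of Average-reward MDPs When Only the Optimal Policy Mixes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many generative-model samples are needed to act $\epsilon$-optimally in an average-reward Markov decision process (MDP) with $A$ actions and arbitrarily many states. We assume only that one optimal policy has mixing time at most $t$ and bias span at most $H$. Reducing to a discounted MDP and applying sparse sampling takes $\exp(\widetilde O(H/\epsilon))$ samples. We show that the correct exponent, up to logarithmic factors, is
$$L=\min\{H/\epsilon,\ \sqrt{Ht/\epsilon}\}.$$
We give an algorithm that uses $\exp(\widetilde O(L))$ samples, and we prove that every algorithm, even an adaptive one, needs $A^{\Omega(L)}$. In terms of the mixing time alone, the sample complexity is $\exp(\widetilde\Theta(t/\sqrt\epsilon))$.

## 1 Introduction

This paper asks how many samples from a generative model an agent needs in order to earn nearly the optimal long-run average reward of an MDP. The standard route to such bounds is due to Jin and Sidford [11]. They showed that if every deterministic policy mixes within $t$ steps, then an average-reward MDP (AMDP) can be replaced, at a loss of $\epsilon$, by a discounted MDP with horizon $O(t/\epsilon)$. They closed by asking what happens when mixing is assumed only for the optimal policy, or is replaced by a bound $H$ on the bias span.

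When the budget may grow with the number of states, the answer is known: $\widetilde\Theta(H/\epsilon^2)$ samples per state-action pair are necessary and sufficient [15, 17]. Since $H=O(t)$, it makes no difference there whether one policy mixes or all of them do. The long horizon of the reduction costs nothing.

The situation changes when there are too many states to visit. Sparse sampling [12] still selects near-optimal actions, at a cost independent of the number of states but exponential in the horizon. The horizon then determines the complexity. The reduction gives horizon $H/\epsilon$, while $t\log(1/\epsilon)$ is enough if all policies mix [19].

If only the optimal policy mixes, either answer is plausible. That policy forgets its past within $t$ steps. Other policies, however, can earn a surplus of $\epsilon$ per step for $H/\epsilon$ steps before paying it back, and the agent must avoid them.

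We show that neither answer is right. For $t\le H/\epsilon$, the effective horizon is the geometric mean of $t$ and $H/\epsilon$.

### 1.1 Problem Setup

An MDP consists of:

- a finite state set $\mathcal S$, of any size;
- an action set $[A]$ with $A\ge2$;
- known rewards $r(s,a)\in[0,1]$;
- unknown transition laws $P(\cdot\mid s,a)$, which a generative model samples at any requested pair $(s,a)$.

A stationary policy $\pi$, possibly randomized, induces a transition matrix $P^\pi$ and a reward vector $r^\pi$. As in [11], it has *mixing time at most $t$* if it has a stationary distribution $\nu$ with $\max_s\|(P^\pi)^t(s,\cdot)-\nu\|_1\le\frac12$. Its *gain* and *bias* are then
$$\rho^\pi=\nu r^\pi,\qquad h^\pi=\sum_{j\ge0}\big((P^\pi)^jr^\pi-\rho^\pi\big).$$

Write $\mathrm{sp}(f)=\max f-\min f$. We call $\pi$ *$(t,H)$-regular* if it has mixing time at most $t$ and $\mathrm{sp}(h^\pi)\le H$. Any two rows of $(P^\pi)^t$ are within $\ell_1$ distance $1$, so this matrix contracts spans by a factor of $2$. A regular policy therefore satisfies, for all $f$, $m$ and $s$,
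$$\|(P^\pi)^mf-\nu f\|_\infty\le2^{-\lfloor m/t\rfloor}\mathrm{sp}(f),\qquad \mathbb E^\pi_s\sum_{j<m}r(s_j,a_j)\ge m\rho^\pi-H. \tag{1}$$
The second bound holds because the expectation equals $m\rho^\pi+h^\pi(s)-(P^\pi)^mh^\pi(s)$.

Mixing alone gives $\mathrm{sp}(h^\pi)\le2t$. We therefore take $1\le H\le2t$ throughout, and the choice $H=2t$ places no extra restriction on the bias.

**Assumption 1.** Some $(t,H)$-regular policy attains the optimal gain $\rho^\star$ from every state.

A policy on a huge state space cannot be written down, so we ask the algorithm to act. A *controller with $n$ samples* fixes an episode length $T$ and steers one trajectory for $T$ steps. It may query the generative model adaptively along the way. It sees at most $n$ transitions in total, including those of the trajectory.

The controller is *$\epsilon$-optimal* if $\frac1T\mathbb E\sum_{j<T}r(s_j,a_j)\ge\rho^\star-\epsilon$ from every initial state. Repeating the episode forever then earns long-run average reward at least $\rho^\star-\epsilon$.

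### 1.2 Results

Let $L=\min\{H/\epsilon,\sqrt{Ht/\epsilon}\}$. The upper bound holds in every MDP.

**Theorem 1.** For all $A\ge2$, $1\le H\le2t$ and $\epsilon\in(0,\frac12]$, there is a controller with
$$\exp\!\big(O(L\log^4(AH/\epsilon))\big)$$
samples that has the following guarantee. In every MDP with $A$ actions, from every initial state, its expected average reward is at least $\rho^\pi-\epsilon$ for every $(t,H)$-regular policy $\pi$. In particular, it is $\epsilon$-optimal under Assumption 1.

This has three consequences.

- The exponent improves on $H/\epsilon$ whenever $t\ll H/\epsilon$. For fixed $A$ and $t$, a budget of $n$ samples gives error $(\log n)^{-2+o(1)}$. The discounted reduction guarantees $(\log n)^{-1+o(1)}$.
- Nothing is required of the other policies. They may be slow, periodic or multichain.
- Suppose that Assumption 1 holds and that the optimality equation
$$\rho^\star+h(s)=\max_a\{r(s,a)+P_ah(s)\} \tag{2}$$
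has a solution with $\mathrm{sp}(h)\le H$. Then no controller earns more than $\rho^\star+H/T$ on average, and ours has $T\ge H/\epsilon$. Averaging $O(\epsilon^{-2})$ simulated episodes therefore estimates $\rho^\star$ within $2\epsilon$ with probability $2/3$.

The exponent $L$ cannot be improved.

**Theorem 2.** There is a constant $\epsilon_0>0$ such that the following holds for all $A\ge2$, $t\ge1200$, $2\le H\le2t$ and $\epsilon\le\epsilon_0$. If a controller with $n$ samples is $\epsilon$-optimal on every MDP with $A$ actions satisfying Assumption 1, then $n\ge A^{\Omega(L)}$. The same bound holds for estimating $\rho^\star$ within $\epsilon$ with probability $2/3$. Both bounds hold even if (2) is promised to have a solution of span at most $H$.

Taking $H=2t$, the sample complexity in terms of the optimal policy's mixing time is $\exp(\widetilde\Theta(t/\sqrt\epsilon))$. Taking $t\ge H/\epsilon$, a span bound alone gives $\exp(\widetilde\Theta(H/\epsilon))$.

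### 1.3 Approach

A computation with $D$ nested rounds of expectations can be evaluated at one state with $\exp(\widetilde O(D))$ samples. One round can evaluate a policy over polynomially many steps. For the upper bound it is therefore enough to use few rounds.

Fix a target gain $\lambda\approx\rho^\pi-\epsilon$ and subtract it from the rewards. Let $\nu$ be the stationary distribution of $\pi$. The task is to raise a certified value function $V$ until $\nu V>H$. Value iteration only guarantees an increase of about $\epsilon$ per round.

We instead regularize by the KL divergence to a reference policy $\mu$, at a temperature $\eta\ge\epsilon$, and prove two facts.

1. In $\widetilde O(1+c/\eta)$ rounds we can ensure that, at each state, either the soft Bellman residual is negligible or the value has moved by $c$ (Lemma 3).
2. After this, either $\nu V$ can be raised by $c$, or the cross-entropy from $\pi$ to $\mu$ can be lowered by $\Omega(\epsilon/\eta)$ per time step (Lemma 4). This uses the mixing of $\pi$ and costs $\widetilde O(t)$ further rounds.

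The algorithm does not know $\nu$, so it tries both alternatives at every stage. The number of rounds is
$$\widetilde O\Big(\Big(\frac Hc+\frac\eta\epsilon\Big)\Big(t+\frac c\eta\Big)\Big)=\widetilde O\big(\sqrt{Ht/\epsilon}\big)\qquad\text{for }\eta=\sqrt{H\epsilon/t},\ c=t\eta .$$

For the lower bound, the usual instance hides one good path in a deep tree. The position on that path acts as a clock, so the optimal policy mixes slowly. We use short trees instead, each with a fresh secret key, together with $k$ levels of decoys that imitate the optimal chain. A decoy can survive for $k^2$ trees. Telling it from the real chain requires guessing $k$ keys along a single path. This gap between $k^2$ and $k$ produces the square root.

### 1.4 Previous Work

| Assumption | Method | $\log(\text{samples})$ |
|---|---|---|
| All policies mix in time $t$ | Restarted Halpern iteration [19] with sparse sampling [12] | $\widetilde O(t)$ |
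| Assumption 1 | Discounting [11, 15] with sparse sampling [12] | $\widetilde O(H/\epsilon)$ |
| Assumption 1 | **Theorem 1** | $\widetilde O(L)$ |
| Assumption 1 | **Lower bound, Theorem 2** | $\Omega(L\log A)$ |

*Table 1. Bounds independent of the number of states. The first two rows combine the cited results and are given for comparison.*

**Tabular AMDPs.** Jin and Sidford [11] proved an upper bound of $\widetilde O(t/\epsilon^3)$ and a lower bound of $\Omega(t/\epsilon^2)$ oblivious samples per state-action pair. Wang, Blanchet and Glynn [16] closed this gap. Wang, Wang and Yang [15] extended the reduction to bounded span, and Zurek and Chen obtained the optimal span-based rate [17, 18]. Competing with the best policy of bounded mixing time goes back to Kearns and Singh [13]. All these bounds grow at least linearly in $|\mathcal S|$.

**Planning in large MDPs.** Kearns, Mansour and Ng [12] introduced sparse sampling and showed that exponential dependence on the horizon is necessary for general discounted MDPs. Later work gives instance-dependent bounds [9]. It also gives bounds polynomial in $1/\epsilon$ for a fixed discount factor, with entropy regularization [8] or without it [3]. In the reduction from an AMDP, the discount factor is not fixed. Zurek and Chen [19] showed that $O(t\log(1/\epsilon))$ Bellman updates suffice when all policies mix. We know of no earlier bound under Assumption 1 with exponent $o(1/\epsilon)$.

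**Related techniques.** Our cross-entropy potential is the one used for exponential weights in MDPs by Even-Dar, Kakade and Mansour [6]. Local quadratic convergence of soft policy iteration was proved by Cen et al. [4]. Lemma 2 obtains a convergence radius independent of the horizon, using a total-variance argument in the spirit of [2]. Taking steps of bounded $\ell_\infty$ size resembles box-constrained Newton methods [1, 5] and truncated value iteration [10]. An exponent $\epsilon^{-1/2}$ also arises for near-optimal paths in trees with independent random weights [7, 14], although we do not use those results.

### 1.5 Notation

We write $P_af(s)=\sum_{s'}P(s'\mid s,a)f(s')$ and $\nu f=\sum_s\nu(s)f(s)$. Operations and inequalities on functions are pointwise, and $\|\cdot\|$ is the $\ell_\infty$ norm. For policies $p$ and $x$, the function $\mathrm{KL}(p\|x)$ gives the divergence between their action distributions at each state. We set $\iota=\log(AH/\epsilon)$, and $\widetilde O$ hides polylogarithmic factors. No bound depends on $|\mathcal S|$. Only samples are counted, and arithmetic is exact.

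## 2 Upper Bound

We first formalize rounds (Lemma 1) and show how to remove soft Bellman residuals in few rounds (Lemmas 2 and 3). We then analyze one stage of the algorithm (Lemma 4) and prove Theorem 1.

**Computation in rounds.** A *program* with $D$ rounds and size $N\ge2$ fills any finite number of table entries in each round. Every entry has a randomized *probe*. The probe draws at most $N$ samples, reads at most $N$ entries from earlier rounds, and returns a number in $[-N,N]$. These limits are enforced by truncation.

An *execution* is any filling of the tables in which each entry is within $1/N$ of the mean of its probe, given the earlier tables. Entries with deterministic probes must be exact. When we say that a program computes something, we mean that it does so in every execution.

The next lemma is a form of sparse sampling. Its proof is in Appendix A.

**Lemma 1.** Fix a program, $n_0\ge1$ and $\delta\in(0,\frac12]$. There is a procedure that answers $n_0$ adaptively chosen reads of the tables using $n_0\,(ND\log(2n_0/\delta))^{O(D)}$ samples. With probability at least $1-\delta$, all its answers agree with one random execution, which is independent of the reader's own randomness.

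**Removing soft Bellman residuals.** The next two lemmas concern an arbitrary MDP with finite state set $Y$ and $A$ actions. Neither assumes mixing.

**Lemma 2.** Let $x$ be a policy with full support, and put
$$\mathcal Gw(y)=\log\sum_ax(a\mid y)e^{P_aw(y)}.$$
Suppose we are given tables for $x$, $\kappa:Y\to[0,1]$ and $g:Y\to[-\frac14,\frac14]$, and let $\sigma\in(0,\frac12]$. A program with $O(\log(1/\sigma))$ rounds and size $\mathrm{poly}(A/\sigma)$ computes $v:Y\to[-\frac14,\frac14]$ such that
$$w=\kappa g+(1-\kappa)v\qquad\text{satisfies}\qquad\|\mathcal Gw-v\|\le3\sigma .$$

*Proof.* Let $\bar\kappa=\max\{\kappa,\sigma\}$. The map $w\mapsto\bar\kappa g+(1-\bar\kappa)\mathcal Gw$ is a contraction of $[-\frac14,\frac14]^Y$. Let $w^*$ be its fixed point. For a policy $p$, put $Q^p=(1-\bar\kappa)P^p$ and let $w^p$ solve
$$w^p=\bar\kappa g-(1-\bar\kappa)\mathrm{KL}(p\|x)+Q^pw^p .$$
The matrix $(I-Q^p)^{-1}$ is nonnegative, with row sums at most $1/\sigma$.

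Let $x_w(a\mid y)\propto x(a\mid y)e^{P_aw(y)}$. For all $p$ and $w$ we have the Gibbs identity
$$\mathcal Gw=P^pw-\mathrm{KL}(p\|x)+\mathrm{KL}(p\|x_w). \tag{3}$$
Consequently,
$$w^*-w^p=(I-Q^p)^{-1}\big[(1-\bar\kappa)\mathrm{KL}(p\|x_{w^*})\big]\ge0 . \tag{4}$$

We run approximate soft policy iteration from $p=x$. Given $p$, estimate $P_aw^p(y)$ by $q(y,a)$ with error at most $\zeta=\sigma^2/16$, and set $p'\propto xe^q$. Let $\Delta=w^*-w^p$ and $E=\|\Delta\|$. Initially $E\le\frac12$, because $\|w^x\|\le\frac14$. We claim that whenever $E\le\frac12$,
$$\|w^*-w^{p'}\|\le E^2+\sigma/4. \tag{5}$$

Write $Q=Q^{p'}$ and $u=\bar\kappa g-(1-\bar\kappa)\mathrm{KL}(p'\|x)$. By (3) and the bound $\mathrm{KL}(p'\|x_{w^p})\le2\zeta$,
$$w^*\ge u+Qw^*,\qquad w^p\le\bar\kappa g+(1-\bar\kappa)\mathcal Gw^p\le u+Qw^p+2\zeta .$$
Thus $\Delta-Q\Delta\ge-2\zeta$. Since $0\le\Delta+Q\Delta\le2E\le1$, it follows that
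$$\Delta^2-(Q\Delta)^2\le2E(\Delta-Q\Delta)+2\zeta. \tag{6}$$

Next, $x_{w^*}\propto p'e^{P_aw^*-q}$, and $P_aw^*-q$ is within $\zeta$ of $P_a\Delta$. Jensen's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\mathrm{KL}(p'\|x_{w^*})\le\log P^{p'}e^{\Delta}-P^{p'}\Delta+2\zeta\le P^{p'}(\Delta^2)-(P^{p'}\Delta)^2+2\zeta .$$
Multiply by $1-\bar\kappa\le1$ and use (6):
$$(1-\bar\kappa)\mathrm{KL}(p'\|x_{w^*})\le Q(\Delta^2)-(Q\Delta)^2+2\zeta\le(I-Q)(2E\Delta-\Delta^2)+4\zeta .$$
By (4), $0\le w^*-w^{p'}\le2E\Delta-\Delta^2+4\zeta/\sigma\le E^2+\sigma/4$. This proves (5).

So $E$ stays at most $\frac12$, and it is at most $3\sigma/4$ after $\lceil\log_2(2/\sigma)\rceil$ iterations. Estimate $q$ once more, and let $v$ be $\log\sum_axe^q$ clipped to $[-\frac14,\frac14]$. Then $\|v-\mathcal Gw^*\|\le\sigma$. Also,
$$w-w^*=(\kappa-\bar\kappa)(g-v)+(1-\bar\kappa)(v-\mathcal Gw^*)$$
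has norm at most $3\sigma/2$. Since $\mathcal G$ is nonexpansive, $\|\mathcal Gw-v\|\le3\sigma$.

Throughout, $|q|\le1$, so every iterate has $\mathrm{KL}(p\|x)\le2$. A rollout of length $O(\sigma^{-1}\log(1/\sigma))$ is therefore a bounded probe for $P_aw^p$ with bias at most $\zeta/2$. Each iteration takes $O(1)$ rounds. ∎

For rewards $R(y,a)\in[-1,1]$, a full-support reference policy $\mu$ and a temperature $\eta\in(0,1]$, define the soft Bellman operator
$$\mathcal Bf(y)=\eta\log\sum_a\mu(a\mid y)\exp\Big(\frac{R(y,a)+P_af(y)}\eta\Big).$$

**Lemma 3.** Let $c>0$, $\xi\in(0,\frac12]$ and $J=\lceil8c/\eta+3\log_{4/3}(1/\xi)\rceil$. Given tables for $\mu$ and $U:Y\to\mathbb R$, a program with $O(J\log(J/\xi))$ rounds and size $\mathrm{poly}(A,J,\|U\|,1/\eta,1/\xi)$ computes $W$ with $\|W-U\|\le J/4$ such that, at every state:

- (a) $|\mathcal BW-W|\le|\mathcal BU-U|+\xi$;
- (b) if $\mathcal BW-W>\xi$, then $W\ge U+c$;
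- (c) if $\mathcal BW-W<-\xi$, then $W\le U-c$.

*Proof.* Divide $R$, $U$ and $c$ by $\eta$, so that the temperature is $1$. Scaling back only shrinks the errors. Put $\sigma=\xi/(12J)$ and $W_0=U$.

Estimate $\mathcal BU-U$ within $\sigma$. Write the estimate as $\chi u_0$, with $\chi(y)\in\{-1,1\}$ and $u_0\ge0$. The signs $\chi$ stay fixed. For $j=0,\dots,J-1$, do the following.

1. Estimate $R+P_aW_j$ within $\sigma$, and let $x$ be proportional to $\mu$ times the exponential of the estimate.
2. Apply Lemma 2 with this $x$, with $\kappa=\min\{1,2u_j\}$ and with $g=\chi/4$. This gives $v$ and $w$.
3. Set $W_{j+1}=W_j+w$ and $u_{j+1}=u_j-\kappa(\frac14-\chi v)$.

The policy $x$ is within a factor $e^{\pm2\sigma}$ of the policy proportional to $\mu e^{R+P_aW_j}$. Hence $\|\mathcal B(W_j+w)-\mathcal BW_j-\mathcal Gw\|\le2\sigma$. The residual $\mathcal BW_j-W_j$ therefore changes by $v-w$, up to an error of $5\sigma$. The quantity $\chi u_j$ changes by exactly $v-w$. With $W=W_J$, we get
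$$\|\mathcal BW-W-\chi u_J\|\le(5J+1)\sigma\le\xi/2. \tag{7}$$

Since $0\le\frac14-\chi v\le\frac12$ and $\kappa\le2u_j$, we have $0\le u_{j+1}\le u_j$. Together with (7), this proves (a). The bound on $\|W-U\|$ follows from $\|w\|\le\frac14$.

Fix a state, and call step $j$ *slow* if $\chi w<\frac18$ there. Note that $\chi w=\frac\kappa4+(1-\kappa)\chi v$. In a slow step we must therefore have $\kappa=2u_j<1$ and $\chi v<\frac18$. Thus $u_j<\frac12$ and $u_{j+1}\le\frac34u_j$.

If $u_J>\xi/2$, there were at most $\Lambda=\log_{4/3}(1/\xi)$ slow steps. In that case
$$\chi(W-U)\ge(J-\Lambda)/8-\Lambda/4\ge c .$$
By (7), a residual exceeding $\xi$ in absolute value has sign $\chi$ and forces $u_J>\xi/2$. This proves (b) and (c). ∎

**Parameters.** We return to the original MDP and assume for now that $t\le H/\epsilon$, so $L=\sqrt{Ht/\epsilon}\ge t$. Set
$$\alpha=\frac\epsilon4,\quad\xi=\frac\alpha{10},\quad\eta=\sqrt{\frac{H\epsilon}t},\quad c=t\eta,\quad K=\Big\lceil\frac{2\eta\log A}\alpha\Big\rceil+\Big\lceil\frac{H+1}c\Big\rceil .$$
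Then $\epsilon\le\eta\le1$ and $K=O((L/t)\log A)$. The parameter of Lemma 3 is $J=O(t+\iota)$.

Let $m\ge2$ be the smallest multiple of $t$ such that
$$2^{1-m/t}B\le\xi,\qquad\text{where }B=K(2m+J). \tag{8}$$
Then $m=O(t\iota)$.

Fix a target $\lambda\in[0,1]$. Let $\mathcal Tf=\max_a\{r(\cdot,a)-\lambda+P_af\}$ and $\mathcal T_\pi f=r^\pi-\lambda+P^\pi f$.

**Blocks and backups.** We divide time into blocks of $m$ steps and let the reference policy remember where the current block began. The set $Y$ consists of the *interior* states $(s_0,j,s)$ with $1\le j<m$, together with $\mathcal S$. We identify $s\in\mathcal S$ with $(s,0,s)$.

At $(s_0,j,s)$, action $a$ earns $R=r(s,a)-\lambda$ and draws $s'\sim P(\cdot\mid s,a)$. The next state is $(s_0,j+1,s')$ if $j<m-1$, and is $s'\in\mathcal S$ otherwise. The reference policy $\mu$ and the operator $\mathcal B$ live on this MDP.

For $f:\mathcal S\to\mathbb R$, let $\mathcal Ff:\mathcal S\to\mathbb R$ be the result of soft backward induction through one block, with terminal payoff $f$. A soft maximum is at most the maximum, so $\mathcal Ff\le\mathcal T^mf$.

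A *backup of $f$* performs this induction approximately, in $O(m)$ rounds. Let $q_f(y,a)$ estimate within $\xi$ the reward plus the expected next value. The next value is $f$ at the end of the block and $\hat f$ at interior states, where
$$\hat f(y)=\eta\log\sum_a\mu(a\mid y)e^{q_f(y,a)/\eta}.$$
The backup also yields the full-support policy $\mu_f(a\mid y)=\mu(a\mid y)e^{(q_f(y,a)-\hat f(y))/\eta}$. On $\mathcal S$ we have $|\hat f-\mathcal Ff|\le m\xi$.

For a stationary policy $\pi$, define the cross-entropy of one block by
$$\Phi_\mu(s)=\mathbb E^\pi_s\sum_{j<m}\log\frac1{\mu(a_j\mid y_j)}\ \ge0 .$$
We have $\eta\log(\mu_f/\mu)=q_f-\hat f$. Summing along a block of $\pi$ and telescoping gives
$$\eta\big(\Phi_\mu(s)-\Phi_{\mu_f}(s)\big)\ge\mathcal T_\pi^mf(s)-\hat f(s)-m\xi. \tag{9}$$

**One stage.** A stage starts from a function $V:\mathcal S\to\mathbb R$ and a reference policy $\mu$.

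1. Back up $V$, and set $U=\hat V$ on $\mathcal S$.
2. Back up $U$, and extend $U$ to $Y$ by setting $U=\hat U$ at interior states.
3. Apply Lemma 3 to $U$ to obtain $W$. Back up the restriction of $W$ to $\mathcal S$.
4. Set $V^+=\max\{V,U,W\}$ on $\mathcal S$.
5. In blocks that begin at $s$, set $\mu^+=\mu_V$ if $W(s)\ge U(s)+c$, and $\mu^+=\mu_W$ otherwise.

The stage ends with either a *value move* to $(V^+,\mu)$ or a *policy move* to $(V,\mu^+)$.

We start from $V=0$ and uniform $\mu$, and run $K$ stages. In each stage, $|U|$ and $|W|$ are at most $\|V\|+2m+J$ on $\mathcal S$. Whichever moves are made, we therefore have $0\le V\le B$ and $|W|\le B$ on $\mathcal S$.

Call $V$ *sound* if $V\le\max\{0,\ \mathcal T^mV+2m\xi\}$. The zero function is sound. Since $\mathcal T$ is monotone, a maximum of sound functions is sound.

**Lemma 4.** If $V$ is sound, then so is $V^+$. Moreover, let $\pi$ be $(t,H)$-regular, with stationary distribution $\nu$ and $\rho^\pi\ge\lambda+\alpha$. Then at least one of the following holds:
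$$\nu V^+\ge\nu V+c,\qquad\qquad\nu\Phi_{\mu^+}\le\nu\Phi_\mu-\frac{m\alpha}{2\eta}.$$

*Proof.* At interior states, $|\mathcal BU-U|\le\xi$. By Lemma 3(a), $|\mathcal BW-W|\le2\xi$ there. Backward induction then gives $|\mathcal BW-\mathcal FW|\le2(m-1)\xi$ on $\mathcal S$. By Lemma 3(b) and (c), for $s\in\mathcal S$,
$$W(s)<U(s)+c\ \Longrightarrow\ \hat W(s)\le W(s)+3m\xi, \tag{10}$$
$$W(s)>U(s)\ \Longrightarrow\ W(s)\le\mathcal FW(s)+2m\xi. \tag{11}$$

For soundness, consider the three terms of $V^+$. First, $V\le\max\{0,\mathcal T^mV^++2m\xi\}$ by hypothesis. Second, $U\le\mathcal FV+m\xi\le\mathcal T^mV^++m\xi$. Third, wherever $W>U$, (11) gives $W\le\mathcal T^mV^++2m\xi$. So $V^+$ is sound.

If $\nu W\ge\nu V+c$, the first alternative holds. Assume from now on that $\nu W<\nu V+c$. Let $\bar r=\mathcal T_\pi^m0$, so that $\nu\bar r=m(\rho^\pi-\lambda)\ge m\alpha$. By (1) and (8),
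$$\mathcal T_\pi^mf\ge\bar r+\nu f-\xi\qquad\text{for }f\in\{V,W\}.$$

If $W(s)\ge U(s)+c$, apply (9) with $f=V$:
$$\eta(\Phi_\mu-\Phi_{\mu^+})(s)\ge\bar r(s)+\nu V-U(s)-2m\xi\ge\bar r(s)+\nu W-W(s)-2m\xi .$$
Otherwise, apply (9) with $f=W$ and use (10):
$$\eta(\Phi_\mu-\Phi_{\mu^+})(s)\ge\bar r(s)+\nu W-W(s)-5m\xi .$$

Average over $s\sim\nu$. The terms involving $W$ cancel, leaving
$$\eta(\nu\Phi_\mu-\nu\Phi_{\mu^+})\ge m\alpha-5m\xi=m\alpha/2. \qquad ∎$$

**Proof of Theorem 1.** Fix a $(t,H)$-regular policy $\pi$. The controller will not depend on $\pi$. We may assume $\rho^\pi\ge\epsilon$. Suppose first that $t\le H/\epsilon$.

*The program.* The targets are the multiples of $\alpha$ in $[0,1]$. For each target $\lambda$, run all $2^K$ sequences of moves side by side. Let $V_\lambda$ be the maximum of the resulting value functions, computed by $K$ rounds of pairwise maxima. Then $V_\lambda$ is sound and $0\le V_\lambda\le B$.

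Next, perform $m$ steps of ordinary backward induction from $V_\lambda$, with error $\xi$ per step. This gives $Z_\lambda$ with $\|Z_\lambda-\mathcal T^mV_\lambda\|\le m\xi$. It also gives a greedy $m$-step plan satisfying
$$\mathbb E_s\Big[\sum_{j<m}\big(r(s_j,a_j)-\lambda\big)+V_\lambda(s_m)\Big]\ge Z_\lambda(s)-m\xi. \tag{12}$$
Say that $\lambda$ *passes at $s$* if $Z_\lambda(s)\ge V_\lambda(s)-3m\xi$.

*A good target passes everywhere.* Let $\lambda^\circ$ be the largest target that is at most $\rho^\pi-\alpha$. Then $\lambda^\circ\ge\rho^\pi-2\alpha$. For this target, consider the sequence that makes a value move when the first alternative of Lemma 4 holds, and a policy move otherwise.

The potential $\nu\Phi_\mu$ starts at $m\log A$ and stays nonnegative. So this sequence has at most $2\eta\log A/\alpha$ policy moves, and hence at least $(H+1)/c$ value moves. It follows that $\nu V_{\lambda^\circ}\ge H+1$. By (1) and (8),
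$$\mathcal T^mV_{\lambda^\circ}\ge\mathcal T_\pi^mV_{\lambda^\circ}\ge-H+\nu V_{\lambda^\circ}-\xi\ge0 .$$
Soundness now gives $V_{\lambda^\circ}\le\mathcal T^mV_{\lambda^\circ}+2m\xi$. Hence $\lambda^\circ$ passes at every state.

*The controller.* Let $T$ be the smallest multiple of $m$ that is at least $4B/\alpha^2$. Begin with the largest target. At the start of each block, lower the target until it passes at the current state or equals $0$. Then follow its plan for $m$ steps.

Fix an execution of the program. The target never falls below $\lambda^\circ$, and the target used in each block passes. By (12), a block with target $\lambda$ that starts at $s$ has expected reward at least
$$m\lambda^\circ-4m\xi+V_\lambda(s)-\mathbb E_sV_\lambda(s_m).$$
The value terms telescope along each run of blocks with the same target. There are at most $2/\alpha$ runs, and each contributes at least $-B$. The expected average reward is therefore at least
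$$\lambda^\circ-4\xi-\frac{2B}{\alpha T}\ge\rho^\pi-3\alpha .$$
We answer the controller's reads using Lemma 1 with $\delta=\alpha$. This loses at most another $\alpha$, for a total loss of at most $\epsilon$.

*The sample count.* Each stage takes $O(m+J\log(J/\xi))=O(t\iota^2)$ rounds, so $D=O(Kt\iota^2)=O(L\iota^3)$. The size of the program, the episode length and the number of reads are all $e^{O(\iota)}$. Lemma 1 gives $\exp(O(L\iota^4))$ samples.

*The case $t>H/\epsilon$.* Take $T=\lceil H/\alpha\rceil=O(L)$. Perform $T$ steps of backward induction with error $\xi$ per step, and act greedily. By (1), the expected total reward is at least $T\rho^\pi-H-2T\xi$. Lemma 1 with $\delta=\alpha$ completes the proof. ∎

## 3 Lower Bound

We construct two random MDPs, $\mathcal M^+$ and $\mathcal M^-$, with the same states and rewards. The parameters are integers $b\ge2$ and $k\ge1$, a real number $\theta\in[1,b]$, and a large integer $M$. Put
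$$\rho_0=\frac{2bk^2}{2bk^2+\theta}.$$
The *top level* is $k+1$ in $\mathcal M^+$ and $k$ in $\mathcal M^-$. This is the only difference between the two constructions.

**States.** There is a *hub*, and there are $M^2$ *gates*. Each gate $g$ has a tree of states $(g,w)$, one for each word $w$ over $[A]$ of length less than $b$.

**Hidden labels.** A label consists of a *level* $\ell$ between $1$ and the top level, a *type* $i\in[k]$, and a *key* in $[A]^b$. Each label is given to exactly $M$ gates, by a uniformly random assignment. The remaining gates are *blank*.

**Transitions and rewards.** Every action outside the hub has reward $1$.

- At the hub, action $1$ stays there and earns $\rho_0$. Any other action earns $0$. It moves to a uniform top-level gate with probability $1/\theta$ and otherwise stays.
- At a gate $g$, action $1$ moves to the hub. Any other action moves to $(g,\emptyset)$ with probability $1/b$ and otherwise stays.
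- In a tree, the chosen action is appended to the word. When the word reaches length $b$, the next state is a uniform gate of level $\ell'$, or the hub if $\ell'=0$.

For a blank gate, $\ell'=0$. For a gate of level $\ell$ and type $i$,
$$\ell'=\begin{cases}i-1&\text{if }i=\ell,\text{ or if }i<\ell\text{ and the word is not the key},\\ \ell&\text{otherwise.}\end{cases} \tag{13}$$

No type equals $k+1$. An agent that knows the keys can therefore stay at the top level of $\mathcal M^+$ forever. In $\mathcal M^-$ it is eventually sent back to the hub.

### 3.1 Gain, Bias and Mixing Time

**Lemma 5.** For every assignment of labels, the optimal gain is $1$ in $\mathcal M^+$ and $\rho_0$ in $\mathcal M^-$. In both MDPs, (2) has a solution of span at most $2\theta$, and some deterministic optimal policy is $(600b,\theta)$-regular.

*Proof.* Consider $\mathcal M^+$ first. Let $\pi$ leave the hub, enter the tree at top-level gates, and take action $1$ at all other gates. Inside a tree it plays the next letter of the key, or action $1$ if the gate is blank.

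Let $h=0$ at top-level gates and at the prefixes of their keys, and let $h=-\theta$ elsewhere. Then $h$ solves (2) with gain $1$, and $\pi$ attains the maximum. To see this, note the following.

- From a state with $h=0$, the policy $\pi$ stays among such states.
- From a state with $h=-\theta$ other than the hub, every successor has $h=-\theta$.
- At the hub, leaving gives $(1-1/\theta)(-\theta)=1-\theta$, and staying gives $\rho_0-\theta$.

To bound the mixing time, observe that from any state, with probability at least $\frac12$, the policy $\pi$ draws a fresh uniform top-level gate within $2b+1$ steps. This requires at most $b+1$ deterministic steps and one geometric wait of mean at most $b$. The chain then remains at that gate until time $3b$ with probability at least $(1-1/b)^{3b}\ge\frac1{64}$.

Every row of $(P^\pi)^{3b}$ thus dominates $\frac1{128}$ times the uniform law on top-level gates. After $600b$ steps, the $\ell_1$ distance to stationarity is at most $2e^{-200/128}<\frac12$. The bias of $\pi$ is $h$ up to a constant, so it has span $\theta$.

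Now consider $\mathcal M^-$. Let $\tau(s)$ be the largest expected time to reach the hub from $s$, over all policies. A visit to a gate and its tree lasts at most $2b$ steps in expectation. Levels never rise before the hub is reached. A fresh gate of level $\ell$ has type $\ell$ with probability $1/k$, and in that case the level falls.

The mean of $\tau$ over gates of level $\ell$ is therefore at most $2bk\ell$. Always entering the tree and playing the key attains this bound. Also, $\tau\le2b+2bk^2\le4bk^2$ everywhere.

Put $h=(1-\rho_0)\tau$, which has span at most $2\theta$. Outside the hub, (2) holds with gain $\rho_0$, because $\tau=1+\max_aP_a\tau$. At the hub, staying gives $\rho_0$, and leaving gives $(1-\rho_0)2bk^2/\theta=\rho_0$.

Finally, the policy that always takes action $1$ is absorbed at the hub within $b+1$ steps. It is optimal, and its bias has span at most $(b+1)(1-\rho_0)\le\theta$. ∎

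### 3.2 Lower Bound Proofs

The *view* of an algorithm consists of its coins, its queries and their answers. Steps of the controlled trajectory count as queries.

**Lemma 6.** For any algorithm making at most $n$ queries, the total variation distance between its views in $\mathcal M^+$ and $\mathcal M^-$ is at most
$$nA^{-bk}+O\big(n(n+k^2A^b)/M\big).$$

*Proof.* We first replace each MDP by a simpler oracle. Call a gate *touched* once it, or a state in its tree, has appeared in a query or an answer. At most $2n$ gates are touched. Reveal the label of each gate when it is first touched.

Given the past, the remaining labels are uniformly assigned to the untouched gates. An untouched gate named in a query is therefore blank with probability $1-O(k^2A^b/M)$. A gate drawn from a prescribed level is, up to total variation $O(n/M)$, a uniform untouched gate with an independent uniform type and key.

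At the cost of the second term in the bound, we may thus use an *ideal oracle*. It declares every gate first named by the algorithm to be blank. Whenever it must draw a gate, it returns a uniform untouched one, gives it the required level, and chooses its type and key independently and uniformly.

The returned gates form a forest. The roots are the gates returned from the hub. The parent of any other returned gate is the gate whose completed word produced it.

Couple the two ideal oracles by using the same names, types, keys and coins. Run the algorithm against the oracle for $\mathcal M^-$. Each returned gate has its true level $\ell^-$. Give it also a second level $\ell^+$, computed by (13) along its path, starting from level $k+1$ at the root.

If the two levels are equal at a gate, they are equal at all its descendants. If $\ell^+>\ell^-$, completing a word has the following effect.

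| Case | New $\ell^-$ | New $\ell^+$ |
|---|---|---|
| $i\le\ell^-$, word is not the key | $i-1$ | $i-1$ |
| $i<\ell^-$, word is the key | $\ell^-$ | $\ell^+$ |
| $i=\ell^-$, word is the key | $\ell^--1$ | $\ell^+$ |
| $i>\ell^-$ | $\ell^-$ | at least $\ell^-$ |

So $\ell^+\ge\ell^-$ always. The two views agree until some completed word produces $\ell^-=0<\ell^+$.

Call a gate *critical* if $i=\ell^-$. On a path ending in $\ell^-=0<\ell^+$, the two levels never coincide. By the table, $\ell^-$ must then fall from $k$ to $0$ one unit at a time. The path therefore contains $k$ distinct critical gates, and it uses the key at each of them.

By (13), the oracle for $\mathcal M^-$ never consults the key of a critical gate. These keys may be drawn after the interaction has ended. Each of the at most $n$ completed words determines one path. The probability that a given path uses the key at $k$ critical gates is at most $A^{-bk}$. A union bound completes the proof. ∎

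**Proof of Theorem 2.** Let $t'=\min\{t,H/\epsilon\}$, so that $L=\sqrt{Ht'/\epsilon}$ and $H\le2t'$. For $\epsilon_0\le1/600$ we have $t'\ge1200$. Choose
$$b=\lfloor t'/600\rfloor,\qquad\theta=\min\{H/2,\,b\},\qquad k=\Big\lfloor\sqrt{\theta/(12b\epsilon)}\Big\rfloor .$$

Then $b\ge2$ and $1\le\theta\le b$. Also $k\ge1$, because $\theta/(12b\epsilon)\ge\min\{25,\ 1/(12\epsilon)\}$. Since $b=\Omega(t')$ and $\theta=\Omega(H)$, we have $bk=\Omega(L)$.

By Lemma 5, both MDPs satisfy Assumption 1 and have a solution of (2) with span at most $H$. Their optimal gains differ by
$$1-\rho_0\ge\frac\theta{3bk^2}\ge4\epsilon .$$

An estimator that is $\epsilon$-accurate with probability $2/3$ makes the two views differ by at least $\frac13$ in total variation. Letting $M\to\infty$ in Lemma 6 gives $n\ge A^{bk}/3$.

For a controller, start at the hub and run $\lceil H/\epsilon\rceil$ consecutive episodes. They last $T'\ge H/\epsilon$ steps in total. In $\mathcal M^+$ the expected average reward is at least $1-\epsilon$. In $\mathcal M^-$, summing (2) along the trajectory bounds it by $\rho_0+H/T'\le1-3\epsilon$.

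The average reward is a function of the view with values in $[0,1]$. The two views therefore differ by at least $2\epsilon$ in total variation. Letting $M\to\infty$ in Lemma 6 gives $n\lceil H/\epsilon\rceil\ge2\epsilon A^{bk}$, and hence
$$n\ge\epsilon^2A^{bk}/H.$$

Finally, $bk=\Omega(\sqrt{H/\epsilon})$. For small enough $\epsilon_0$ we have $H/\epsilon^2\le2^{bk/2}$, so $n\ge A^{bk/2}=A^{\Omega(L)}$. ∎

## 4 Discussion

In the tabular setting, the mixing time of the optimal policy matters only through the bound it gives on the span. With arbitrarily many states both parameters matter, and the effective horizon is $\min\{H/\epsilon,\sqrt{Ht/\epsilon}\}$. Three questions remain.

**Logarithmic factors.** The two exponents differ by at most a factor $O(\log^4(AH/\epsilon))$. We have not tried to optimize this factor, and we do not know whether $A^{O(L)}$ samples suffice.

**Stationary planners.** Our controller keeps its sampled tables throughout an episode. We do not know whether a planner with no memory between steps can achieve the same exponent.

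**Acceleration with polynomial work.** On a known tabular MDP, Section 2 reaches error $\epsilon$ in $\widetilde O(L)$ sequential rounds of policy evaluation. It follows $2^K$ branches in parallel, because the correct move depends on the unknown distribution $\nu$. An observable rule for choosing the move would give a policy iteration method with error $\widetilde O(Ht/D^2)$ after $D$ evaluations.

## A Omitted Proof for the Upper Bound

**Proof of Lemma 1.** The first time an entry is requested, the procedure runs its probe $n$ times and stores the average. Reads made by the probe are answered recursively. Later requests return the stored value. At most $n_1=n_0(2nN)^D$ entries are evaluated, using at most $n_1nN$ samples.

For the analysis, give every entry an independent seed. The seed determines both the coins and the generative-model responses in that entry's $n$ runs.

Define an execution round by round. For each entry, average the $n$ runs given by its seed, reading from the earlier tables of the execution. Call the entry *bad* if this average differs from the probe's mean by more than $1/N$. Assign the mean to a bad entry, and the average to every other entry. This is a valid execution, and it depends only on the seeds.

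Fix an entry, and condition on all other seeds and on the reader's randomness. Whether the procedure ever evaluates this entry is now determined, because its seed is not used before its first request. The earlier tables of the execution are also determined. By Hoeffding's inequality, the entry is bad with conditional probability at most $2e^{-n/(2N^4)}$.

Summing over entries, the probability that some evaluated entry is bad is at most $2n_1e^{-n/(2N^4)}$. This is at most $\delta$ for a suitable $n=(ND\log(2n_0/\delta))^{O(1)}$.

If no evaluated entry is bad, induction on the rounds shows that every stored value equals the corresponding value of the execution. ∎
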